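# Localized Multiple Kernel Learning with Learned Clusters—Sharp Complexity Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove generalization error bounds for convex localized multiple kernel learning that remain valid when the cluster memberships are learned from the training sample. The Rademacher bound of Lei, Binder, Dogan and Kloft, which concerns fixed memberships, is recovered as a special case. Learning the memberships adds one term to the complexity. This term has no logarithmic factors, and it shrinks when the clusters are balanced or the memberships are soft. For balanced centroid-based clusters it does not depend on the number of clusters. Lower bounds show that the dependence on balance and the dependence on softness are each optimal up to universal constants.

**Keywords**: Multiple kernel learning, Data-dependent clustering, Rademacher complexity

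## 1 Introduction

The accuracy of a kernel machine depends on its kernel, and multiple kernel learning (MKL) lets the data choose a combination of $M$ candidates [11]. Different candidates may be informative in different regions of the input space. *Localized* MKL therefore allows the combination to vary with the input [8].

Lei et al. [13] give a convex version, CLMKL. They attach an $\ell_p$-norm MKL model to each of $l$ clusters and blend the models with membership functions $c_1,\ldots,c_l$. Their main theorem bounds the Rademacher complexity in terms of $\sum_{i,j}c_j^2(x_i)$, so softer memberships receive better guarantees. The resulting generalization bound requires the memberships to be independent of the training sample. In their algorithm they are not: the clusters come from kernel k-means on the training inputs, and the parameter $\tau$ in $c_j(x)\propto\exp(-\tau\,\mathrm{dist}^2(x,S_j))$ is tuned.

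The independence hypothesis cannot simply be dropped. For instance, let $x$ be uniform on a set of far more than $n^2$ orthonormal feature vectors, with $n$ even. With high probability the $n$ sample points are distinct, and then every split into two halves is optimal for 2-means. Measuring distances to the two means, the function $h=c_1-c_2$ satisfies $|h|=\tanh(2\tau/n)$ on the sample and $h=0$ elsewhere. For the loss $(1-|h|)_+$ and $\tau=n$, the generalization gap is of constant order, while the bound for fixed memberships is $O(n^{-1/2})$.

This paper determines the cost of removing the hypothesis. Our bounds hold uniformly over softmax memberships, so the centers may be chosen by any algorithm, even one that uses the labels. For centroid-based memberships, the additional complexity, relative to the scale of the predictors, has worst-case order $\tau\sqrt{l/n}$. It falls to $\tau/\sqrt n$ for balanced clusters, and to $\gamma\tau\sqrt{l/n}$ if no membership exceeds $\gamma$. Each of these rates has a matching lower bound.

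### 1.1 Related Work

Cortes et al. [5] establish the dependence on $M$ for global MKL. Kloft and Blanchard [10] and Maurer et al. [18] refine it using the spectra of the kernels. None of these works involves a learned partition.

With learned memberships, CLMKL is a mixture of experts. Azran and Meir [3] bound the complexity of such mixtures by summing over their components. Akretche et al. [1] avoid the sum for a randomized choice of one expert, but multiply the empirical risk by a factor exponential in a privacy parameter of the gate. Ghosh et al. [7] prove covering-number oracle inequalities with rates for parametric classes, and He et al. [9] study online learning of the gate.

The closest dimension-free tools are two general ones. Maurer's chain rule [17] separates the local models from the memberships, but leaves the Gaussian width of the set of membership matrices to be estimated. The $\ell_\infty$-covering method of Lei, Dogan, Zhou and Kloft [14] applies because the softmax is Lipschitz from $\ell_\infty$ to $\ell_1$. It gives an additional complexity of $\tau\sqrt{l/n}$ times logarithmic factors. For general $\tau$, this is the best rate we can extract from earlier work. We remove the logarithms, and gain a factor $\sqrt l$ from balance or a factor $1/\gamma$ from softness.

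Our proofs use several known ideas:

- Gaussian perturbation of parameters is standard in PAC-Bayesian analysis [4, 12].
- Russo and Zou [20] control selection bias by mutual information, and Asadi et al. [2] chain such bounds.
- Lemma A.2 uses Marton's coupling [16] and is an information-theoretic counterpart of the union inequality in [18].
- Daniely and Granot [6] bound complexities through unbiased randomized descriptions.
- Sampling by an exponential race is classical, and Li and El Gamal [15] use it for compression.

## 2 Localized MKL with Learned Memberships

### 2.1 Problem setting and notation

Write $\mathbb N_d=\{1,\ldots,d\}$. The kernels $k_1,\ldots,k_M$ have feature maps $\phi=(\phi_1,\ldots,\phi_M)$ and satisfy $k_m(x,x)\le B$. For $p\ge1$, put $\bar p=2p/(p+1)$ and $q=2p/(p-1)\in(2,\infty]$. The block norm of $w_j=(w_j^{(1)},\ldots,w_j^{(M)})$ is $\|w_j\|_{2,r}=\|(\|w_j^{(m)}\|)_m\|_r$.

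A *membership function* $c$ maps each input to a probability vector in $\mathbb R^l$. The hypothesis space of [13] is
$$
H_{p,D}(c)=\Big\{x\mapsto\sum_{j\in\mathbb N_l}c_j(x)\langle w_j,\phi(x)\rangle:\ \Omega(w)\le D\Big\},\qquad \Omega(w):=\sum_{j\in\mathbb N_l}\|w_j\|_{2,\bar p}^2 .
$$
For a family $\mathcal C$ of membership functions, let $H_{p,D}(\mathcal C)=\bigcup_{c\in\mathcal C}H_{p,D}(c)$. Define
$$
\Gamma=\sqrt{DB}\,M^{1/q},\qquad \kappa=\inf_{2\le t\le q}\sqrt t\,M^{1/t-1/q}.
$$
All hypotheses are bounded by $\Gamma$, and $\sqrt2\le\kappa\le K\sqrt{\min\{q,\log(2M)\}}$. Throughout, $K$ denotes a universal constant and $K_\eta$ a constant depending only on $\eta$. Their values may change between occurrences. We make the usual measurability assumptions.

Given $x_1,\ldots,x_n$, the *membership matrix* of $c$ is $C=(c_j(x_i))_{i,j}$. Its largest entry and its largest cluster mass are
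$$
\gamma(C)=\max_{i,j}C_{ij},\qquad N(C)=\max_j\sum_iC_{ij}.
$$
The rows of $C$ sum to one, so the Schur test gives $\|C\|_{\rm op}^2\le N(C)$.

### 2.2 Learned membership functions

Fix any membership function $c^0$ and a map $\psi$ into the unit ball of a separable Hilbert space. For vectors $V=(v_1,\ldots,v_l)$ in that space, set
$$
c^V_j(x)\propto c^0_j(x)\exp\langle v_j,\psi(x)\rangle,\qquad \mathcal C_R=\Big\{c^V:\sum_j\|v_j\|^2\le R^2\Big\}.
$$
The case $R=0$ is the setting analyzed in [13].

Now let $\phi_0$ be the feature map used for clustering, with $\|\phi_0(x)\|\le1$. Let $\mathcal K_\tau$ consist of all *centroid memberships*
$$
c_j(x)\propto\exp\big(-\tau'\|\phi_0(x)-\mu_j\|^2\big),\qquad 0\le\tau'\le\tau,\quad \|\mu_j\|\le1 .
$$
This family covers every outcome of kernel k-means and of tuning $\tau'$. Take $c^0$ uniform, $\psi=(\phi_0,1)/\sqrt2$ and $v_j=\sqrt2\,\tau'(2\mu_j,\tfrac12-\|\mu_j\|^2)$. Then $c^V=c$ and $\|v_j\|\le3\tau$, so
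$$
\mathcal K_\tau\subset\mathcal C_R\quad\text{with}\quad R=3\tau\sqrt l. \tag{1}
$$

## 3 Generalization Error Bounds

We first bound the complexity of $H_{p,D}(\mathcal C)$, and then derive a guarantee that can be evaluated on the memberships actually learned. The proofs are in Supplemental Material A.

**Definition 1.** With $\sigma$ uniform on $\{\pm1\}^n$, the empirical Rademacher complexity of $H$ is $\hat R_n(H)=\frac1n\mathbb E\sup_{h\in H}\sum_i\sigma_ih(x_i)$.

**Theorem 2 (Rademacher complexity bounds with learned memberships).** Fix a sample and any nonempty family $\mathcal C\subset\mathcal C_R$.

(a) For every $\eta\in(0,1]$,
$$
\hat R_n(H_{p,D}(\mathcal C))\le\frac{\Gamma}{n}\Big[(1+\eta)\,\kappa\sup_{c\in\mathcal C}\|C\|_F+\frac{8R}{\sqrt\eta}\sup_{c\in\mathcal C}\|C\|_{\rm op}\Big].
$$

(b) If $\gamma(C)\le\gamma$ for all $c\in\mathcal C$, then
$$
\hat R_n(H_{p,D}(\mathcal C))\le\frac{K\Gamma}{\sqrt n}\big(\kappa\sqrt\gamma+\gamma R\big).
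$$

**Theorem 3 (Generalization error bounds with learned memberships).** Let the loss $\ell$ take values in $[0,B_\ell]$ and be $L$-Lipschitz in its first argument. Fix $R\ge0$, $\eta\in(0,1]$ and $\delta\in(0,1)$, and put $J=(1+12\eta^{-1}\log l)^2$. With probability at least $1-\delta$ over an i.i.d. sample of size $n$, every $c\in\mathcal C_R$ and every $h\in H_{p,D}(c)$ satisfy
$$
\begin{aligned}
\mathcal E_\ell(h)\le{}&\mathcal E_{\ell,\mathbf z}(h)+\frac{2L\Gamma}{n}\Big[(1+\eta)\kappa\|C\|_F+K_\eta R\sqrt{N(C)}\Big]\\
&+\frac{K_\eta L\Gamma}{n}(\kappa+R)\sqrt{R^2+\log(2l/\delta)}+3B_\ell\sqrt{\frac{\log(4J/\delta)}{2n}} .
\end{aligned}
$$
Here $\mathcal E_\ell$ and $\mathcal E_{\ell,\mathbf z}$ are the expected and empirical risks.

For $R=0$ and $\eta\to0$, Theorem 2(a) gives $\Gamma\kappa\|C\|_F/n$. This is exactly the bound for bounded kernels in [13, Theorem 8], including the constant. The remark in Section A.2 also recovers the kernel-dependent form of that theorem.

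For centroid memberships with $N(C)\le bn/l$, inclusion (1) gives $R\sqrt{N(C)}\le3\tau\sqrt{bn}$. Learning balanced clusters therefore adds $O(\Gamma\tau/\sqrt n)$ to the complexity, whatever their number. Theorem 3 requires no advance knowledge of balance, since $N(C)$ is computed after training. The first term on its second line is of order $1/n$.

Part (b) shows that softness helps the clustering step more than it helps the MKL step. The cost of the local models scales with $\sqrt\gamma$, while the cost of the memberships scales with $\gamma$.

## 4 Tightness of the Bounds

The lower bounds hold already for centroid memberships.

**Theorem 4 (Lower bounds).** Let $u,b$ be positive integers with $2ub\le l$. Suppose that
$$
\tau\ge2\log\lfloor l/(2u)\rfloor,\qquad n\ge(l/u)\max\{\tau^2,\log_2(2M)\}.
$$
There exist a sample, a map $\phi_0$, kernels bounded by $B$, and a family $\mathcal C\subset\mathcal K_\tau$ such that $\gamma(C)\le1/u$ and $N(C)\le12bn/l$ for all $c\in\mathcal C$, and
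$$
\hat R_n(H_{p,D}(\mathcal C))\ge\frac{\Gamma}{K\sqrt{un}}\big(\kappa+\tau\sqrt b\big).
$$

**Corollary 5 (Dependence on $\tau$).** Let $l\ge2$ and $n\ge l\max\{\tau^2,\log_2(2M)\}$. Let $\mathfrak R$ be the supremum of $\hat R_n(H_{p,D}(\mathcal K_\tau))$ over samples, maps $\phi_0$ and kernels. With $\Psi(k)=\Gamma\sqrt{k/(nl)}\,(\kappa+\tau\sqrt k)$,
$$
K^{-1}\,\Psi(\min\{l,e^{\tau/2}\})\le\mathfrak R\le K\,\Psi(\min\{l,e^{4\tau}\}).
$$

Under the assumptions of Corollary 5, we obtain the following worst-case complexities, each up to universal constants. Here $b,u\le l/2$ are positive integers.

| Memberships in $\mathcal K_\tau$ | Range of $\tau$ | $\sqrt n\,\hat R_n/\Gamma$ |
|---|---|---|
| all | $\tau\ge2\log l$ | $\kappa+\tau\sqrt l$ |
| $N(C)\le12bn/l$ | $\tau\ge2\log l$ | $\kappa+\tau\sqrt b$ |
| $\gamma(C)\le1/u$ | $\tau\ge2\log(l/u)$ | $\kappa/\sqrt u+\tau\sqrt l/u$ |
| all | $\tau\le1$ | $\kappa/\sqrt l$ |

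The first and last rows follow from Corollary 5. The second combines Theorem 2(a) with Theorem 4 for $u=1$. The third combines Theorem 2(b) with Theorem 4 for $b=\lfloor l/(2u)\rfloor$.

## 5 Conclusions

The guarantee of Lei et al. extends to the whole CLMKL procedure, including clustering and the tuning of $\tau$. Their complexity term is kept with a constant arbitrarily close to the original one. The additional term is optimal as a function of balance, and optimal as a function of softness.

Three questions remain open. We have not shown that the gains from balance and softness can be obtained simultaneously. The constants in the exponents of Corollary 5 differ. Finally, Theorem 4 concerns the Rademacher complexity over freely chosen centers, so an analysis specific to k-means might give more.

# Supplemental Material

## A Lemmata and Proofs

By scaling, we assume $D=1$ and $B=M^{-2/q}$, so that $\Gamma=1$. Write $a_j=\|w_j\|_{2,\bar p}$. Since $\|\phi(x)\|_{2,q}\le1$, Hölder's inequality gives $|\langle w_j,\phi(x)\rangle|\le a_j$.

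### A.1 Lemmata Used for the Upper Bounds

For a real $n\times l$ matrix $A$, let $f_{A,w}\in\mathbb R^n$ have entries $\sum_jA_{ij}\langle w_j,\phi(x_i)\rangle$. For finite $t\in[2,q]$, put
$$
U(A,\sigma)^2=\sum_j\Big\|\sum_i\sigma_iA_{ij}\phi(x_i)\Big\|_{2,q}^2,\qquad
\Lambda_t(A)^2=t\sum_j\Big\|\Big(\sum_iA_{ij}^2k_m(x_i,x_i)\Big)_{m}\Big\|_{t/2}.
$$
The first lemma is the argument of [13], which does not require $A\ge0$.

**Lemma A.1 (Fixed memberships).** We have $\langle\sigma,f_{A,w}\rangle\le\Omega(w)^{1/2}U(A,\sigma)$ and
$$
\mathbb E_\sigma U(A,\sigma)^2\le\Lambda_t(A)^2\le tM^{2/t-2/q}\|A\|_F^2 .
$$

*Proof.* The first claim follows from the Hölder and Cauchy–Schwarz inequalities. For the second, use $\|\cdot\|_{2,q}\le\|\cdot\|_{2,t}$, Jensen's inequality, and the Khintchine–Kahane inequality $\mathbb E\|\sum_i\sigma_iz_i\|^t\le(t\sum_i\|z_i\|^2)^{t/2}$ in Hilbert space. The last inequality follows from $k_m(x,x)\le M^{-2/q}$. ∎

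The next lemma allows the matrix to depend on the signs. We write $I$ for mutual information.

**Lemma A.2 (Selected memberships).** Let $(\sigma,Y,w)$ be jointly distributed, with $\sigma$ uniform on $\{\pm1\}^n$ and $w$ bounded. Let $A$ be a bounded matrix-valued function of $Y$. Then
$$
\mathbb E\langle\sigma,f_{A,w}\rangle\le\kappa\big(\mathbb E\,\Omega(w)\cdot\mathbb E\|A\|_F^2\big)^{1/2}+2\big(I(\sigma;Y)\cdot\mathbb E\|f_{A,w}\|^2\big)^{1/2}.
$$
The first term may be replaced by $(\mathbb E\,\Omega(w)\cdot\mathbb E\Lambda_t(A)^2)^{1/2}$.

*Proof.* Define
$$
\bar\sigma_i=\mathbb E[\sigma_i\mid Y,\sigma_{<i}],\qquad \theta_i=\frac{(\bar\sigma_i\sigma_i)_+}{1+|\bar\sigma_i|}.
$$
Using fresh independent randomness, flip each $\sigma_i$ with probability $\theta_i$, and call the result $\sigma'$. Then
$$
\mathbb E[\sigma_i'\mid Y,\sigma_{<i},\sigma'_{<i}]=\bar\sigma_i-2\,\mathrm{sign}(\bar\sigma_i)\,\frac{1+|\bar\sigma_i|}2\cdot\frac{|\bar\sigma_i|}{1+|\bar\sigma_i|}=0 .
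$$
Hence $\sigma'$ is uniform and independent of $Y$. By Lemma A.1 and Cauchy–Schwarz, $\mathbb E\langle\sigma',f_{A,w}\rangle$ is at most either version of the first term.

Pinsker's inequality and the chain rule give
$$
\mathbb E\|\theta\|^2=\sum_i\mathbb E\frac{\bar\sigma_i^2}{2(1+|\bar\sigma_i|)}\le\sum_i I(\sigma_i;Y\mid\sigma_{<i})=I(\sigma;Y).
$$
Finally, $\mathbb E\langle\sigma-\sigma',f_{A,w}\rangle=2\,\mathbb E\sum_i\theta_i\sigma_i(f_{A,w})_i$. By Cauchy–Schwarz, this is at most the second term. ∎

Gaussian noise limits mutual information, but it biases the softmax. We remove the bias exactly with the resolvent of the heat semigroup. For a probability vector $c$, a vector $\xi\in\mathbb R^l$ and $\lambda\in[0,1]$, define
$$
c[\xi]_j=\frac{c_je^{\xi_j}}{\sum_kc_ke^{\xi_k}},\qquad T_\lambda(c)_j=c_j\big(1+\lambda(c_j-\|c\|^2)\big).
$$
Since $-1\le c_j-\|c\|^2\le c_j-c_j^2\le\frac14$, we have
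$$
0\le T_\lambda(c)_j\le(1+\lambda/4)\,c_j. \tag{2}
$$
Let $\nu_\epsilon$ be the exponential distribution with mean $\epsilon$.

**Lemma A.3 (Perturbed softmax).** Let $g$ be a standard Gaussian vector in $\mathbb R^l$, let $\rho\in[0,1]$, and put $c'(s)=c[\rho\sqrt s\,g]$.

(i) For $r\ge1$, we have $e^{-rs/2}c_j^r\le\mathbb E\,c'_j(s)^r\le e^{r^2s}c_j^r$.

(ii) For $\epsilon\in(0,1]$, we have $c=\int\mathbb E\,T_{\epsilon\rho^2}(c'(s))\,\nu_\epsilon(ds)$.

*Proof.* (i) Let $\xi=\rho\sqrt s\,g$ and assume $c_j>0$. Jensen's inequality gives $c[\xi]_j\le c_j\exp(\xi_j-\langle c,\xi\rangle)$. The exponent is a centered Gaussian with variance at most $2s$, which proves the upper bound. Moreover,
$$
\mathbb E\log c[\xi]_j\ge\log c_j-\log\mathbb E\sum_kc_ke^{\xi_k}\ge\log c_j-s/2 .
$$
Another application of Jensen's inequality proves the lower bound.

(ii) Write $S=c[\xi]$. Then $\partial_kS_j=S_j(\delta_{jk}-S_k)$, and therefore
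$$
\sum_k\partial_k^2S_j=S_j\sum_k\big[(\delta_{jk}-S_k)^2-S_k(1-S_k)\big]=2S_j(\|S\|^2-S_j).
$$
By the heat equation, the bounded function $F(s)=\mathbb E\,c'(s)$ satisfies $F-\epsilon\,dF/ds=\mathbb E\,T_{\epsilon\rho^2}(c'(s))$. The integral in (ii) thus equals $-\int_0^\infty\frac d{ds}\big(e^{-s/\epsilon}F(s)\big)\,ds=F(0)=c$. ∎

### A.2 Proof of the Rademacher Complexity Bounds (Theorem 2)

Fix any map $\sigma\mapsto(V,w)$ with $c^V\in\mathcal C$, $\sum_j\|v_j\|^2\le R^2$ and $\Omega(w)\le1$. Let $C$ be the membership matrix of $c^V$. It suffices to bound $\mathbb E\langle\sigma,f_{C,w}\rangle$ uniformly over such maps. After projecting, we may assume that the $v_j$ lie in the span of $\psi(x_1),\ldots,\psi(x_n)$.

For $s>0$, let $Y_j=v_j+\sqrt s\,G_j$, where the $G_j$ are standard Gaussian vectors in this span, independent of each other and of $\sigma$. Comparing the conditional law of $Y$ with the law of $\sqrt s\,G$ gives
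$$
I(\sigma;Y)\le\frac1{2s}\mathbb E\sum_j\|v_j\|^2\le\frac{R^2}{2s}. \tag{3}
$$
Let $C'$ be the membership matrix of $c^Y$, and put $\rho_i=\|\psi(x_i)\|$. Given $\sigma$, the row $C'_i$ has the law of $C_i[\rho_i\sqrt s\,g]$. Let $\tilde C$ have rows $T_{\epsilon\rho_i^2}(C'_i)$. This matrix is a function of $Y$, and Lemma A.3(ii) yields
$$
\mathbb E\langle\sigma,f_{C,w}\rangle=\int\mathbb E\langle\sigma,f_{\tilde C,w}\rangle\,\nu_\epsilon(ds). \tag{4}
$$

**Proof of part (a).** By (2) and Lemma A.3(i), conditionally on $\sigma$,
$$
\|\tilde C_{ij}\|_{L^r}\le(1+\epsilon/4)\,e^{rs}\,C_{ij}\qquad(r\ge1). \tag{5}
$$
Put $\zeta=(1+\epsilon/4)e^{2s}$. Then $\mathbb E[\|\tilde C\|_F^2\mid\sigma]\le\zeta^2\|C\|_F^2$. Minkowski's inequality and $\sum_ja_j^2\le1$ give
$$
\mathbb E[\|f_{\tilde C,w}\|^2\mid\sigma]\le\zeta^2\sum_i\Big(\sum_jC_{ij}a_j\Big)^2\le\zeta^2\|C\|_{\rm op}^2 .
$$
Lemma A.2 and (3) now imply
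$$
\mathbb E\langle\sigma,f_{\tilde C,w}\rangle\le\zeta\Big(\kappa\sup\|C\|_F+R\sqrt{2/s}\,\sup\|C\|_{\rm op}\Big).
$$
For $\epsilon<1/2$, integrating in (4) gives
$$
\mathbb E\langle\sigma,f_{C,w}\rangle\le\Big(1+\frac\epsilon4\Big)\Big[\frac{\kappa\sup\|C\|_F}{1-2\epsilon}+\sqrt{\frac{2\pi}{\epsilon(1-2\epsilon)}}\;R\sup\|C\|_{\rm op}\Big].
$$
With $\epsilon=\eta/5$, the two coefficients are at most $1+\eta$ and $8/\sqrt\eta$. ∎

*Remark.* Jensen's inequality, Minkowski's inequality in $L^{t/2}$ and (5) give $\mathbb E[\Lambda_t(\tilde C)^2\mid\sigma]\le(1+\epsilon/4)^2e^{2ts}\Lambda_t(C)^2$. The same proof with $\epsilon=2\eta/(5t)$ then shows, for every finite $t\in[2,q]$,
$$
n\hat R_n(H_{p,1}(\mathcal C))\le(1+\eta)\sup\Lambda_t(C)+6\sqrt{t/\eta}\,R\sup\|C\|_{\rm op}.
$$
For $R=0$ and $\eta\to0$, this is the first inequality of [13, Theorem 8].

**Proof of part (b).** Take $\epsilon=1/16$ and fix $s$. The idea is to reveal the vectors $Y_j$ only for a random fraction of the clusters, of order $\gamma$.

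*Step 1: exponential races.* Let $Z_j^\alpha$, for $j\in\mathbb N_l$ and $\alpha\in\{1,2,3\}$, be independent standard exponential variables, independent of $(\sigma,Y)$. For $S\subset\mathbb N_l$, define a matrix $A(S)$ row by row. If $C'_{ij}=0$ for all $j\in S$, row $i$ is zero. Otherwise, let $j_\alpha$ minimize $Z_j^\alpha/C'_{ij}$ over $j\in S$, and set
$$
A_i(S)=e_{j_1}+\epsilon\rho_i^2\,\mathbf 1\{j_2=j_3\}\,(e_{j_2}-e_{j_1}),
$$
where $e_j$ is the $j$-th coordinate vector. This row is a probability vector. For $S=\mathbb N_l$, the three winners are independent with law $C_i'$, given $(\sigma,Y)$. Consequently
$$
\mathbb E[A(\mathbb N_l)\mid\sigma,Y]=\tilde C .
$$

*Step 2: revealing the clusters in stages.* For $r\ge0$, put
$$
\gamma_r=2^r\gamma,\qquad S_r=\{j:\min_\alpha Z_j^\alpha\le\gamma_r\}.
$$
Then $\mathbb P(j\in S_r)\le3\gamma_r$. Let $\Delta^0=A(S_0)$ and $\Delta^r=A(S_r)-A(S_{r-1})$ for $r\ge1$. Almost surely $S_r=\mathbb N_l$ for large $r$, so bounded convergence gives
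$$
\mathbb E\langle\sigma,f_{\tilde C,w}\rangle=\sum_{r\ge0}\mathbb E\langle\sigma,f_{\Delta^r,w}\rangle. \tag{6}
$$
The winners do not depend on the normalizing constant of the softmax. Hence $\Delta^r$ is a function of $Y^{(r)}=(Z,(Y_j)_{j\in S_r})$. Conditioning on $Z$ and arguing as in (3),
$$
I(\sigma;Y^{(r)})\le\frac1{2s}\mathbb E\sum_{j\in S_r}\|v_j\|^2\le\frac{3\gamma_rR^2}{2s}. \tag{7}
$$

*Step 3: late stages rarely matter.* Put $\beta_r=48e^{16s}8^{-r}$. We claim that, for all $i$, $k$ and $r$,
$$
\mathbb P(\Delta_i^r\ne0\mid\sigma)\le3\beta_r,\qquad \mathbb P(\Delta_i^r\ne0,\ k\in S_r\mid\sigma)\le12\beta_r\gamma_r. \tag{8}
$$
This is immediate for $r=0$. Let $r\ge1$, and let $j_\alpha$ now denote the winners for row $i$ over all of $\mathbb N_l$. If all three lie in $S_{r-1}$, then $\Delta_i^r=0$. Thus $\Delta_i^r\ne0$ implies one of the events
$$
F_{\alpha j}=\{j_\alpha=j,\ Z_j^\alpha>\gamma_{r-1}\}.
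$$
For $C'_{ij}>0$,
$$
\mathbb P(F_{\alpha j}\mid\sigma,Y)=\int_{\gamma_{r-1}}^\infty e^{-z/C'_{ij}}\,dz=C'_{ij}e^{-\gamma_{r-1}/C'_{ij}}\le\frac{6(C'_{ij})^4}{\gamma_{r-1}^3}.
$$
Lemma A.3(i) and $C_{ij}\le\gamma$ give $\mathbb P(F_{\alpha j}\mid\sigma)\le\beta_rC_{ij}$. Summing over $\alpha$ and $j$ proves the first inequality in (8).

For the second, let $k\ne j$ and condition on $\sigma$, $Y$, $Z_j^\alpha$ and $F_{\alpha j}$. Each of $Z_k^1,Z_k^2,Z_k^3$ is then either unconstrained or conditioned to exceed a threshold. So $k\in S_r$ still has probability at most $3\gamma_r$. Treating $j=k$ separately, we obtain the bound $3\beta_r(3\gamma_r+C_{ik})\le12\beta_r\gamma_r$.

*Step 4: summation.* Let $w^{(r)}$ be $w$ with the blocks outside $S_r$ set to zero. The columns of $\Delta^r$ outside $S_r$ vanish, so $f_{\Delta^r,w}=f_{\Delta^r,w^{(r)}}$. Each row of $\Delta^r$ has squared norm at most $2$, and therefore
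$$
(f_{\Delta^r,w})_i^2\le2\cdot\mathbf 1\{\Delta_i^r\ne0\}\sum_{k\in S_r}a_k^2 .
$$
The $a_k$ are functions of $\sigma$. Using (8), we get
$$
\mathbb E\,\Omega(w^{(r)})\le3\gamma_r,\qquad\mathbb E\|\Delta^r\|_F^2\le6n\beta_r,\qquad\mathbb E\|f_{\Delta^r,w}\|^2\le24n\beta_r\gamma_r .
$$
Apply Lemma A.2 to $(\sigma,Y^{(r)},w^{(r)})$ and use (7):
$$
\begin{aligned}
\mathbb E\langle\sigma,f_{\Delta^r,w}\rangle&\le\kappa\sqrt{18n\beta_r\gamma_r}+12R\gamma_r\sqrt{n\beta_r/s}\\
&\le Ke^{8s}\sqrt n\,\big(2^{-r}\kappa\sqrt\gamma+2^{-r/2}\gamma R\,s^{-1/2}\big).
\end{aligned}
$$
Sum over $r$ in (6) and integrate in (4). Since $\int e^{8s}(1+s^{-1/2})\,\nu_{1/16}(ds)<\infty$, part (b) follows. ∎

### A.3 Proof of the Generalization Error Bounds (Theorem 3)

Put $s=\eta/12$ and
$$
Q=\frac{R^2}{2s^2}+\frac1s\log\frac{4(l+1)}\delta .
$$

*Step 1: empirical and expected membership statistics.* Let $\varphi$ be one of the $l+1$ maps $c\mapsto\|c\|^2$ and $c\mapsto c_j$ on the simplex. All take values in $[0,1]$. For $\sum_j\|v_j\|^2\le R^2$, write
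$$
\hat\Phi=\sum_i\varphi(c^V(x_i)),\qquad\Phi=n\,\mathbb E_x\varphi(c^V(x)).
$$
Identify the Hilbert space with a subspace of $\ell_2$. Let $P_V$ be the law of $Y=V+\sqrt s\,G$, where $G$ has independent standard Gaussian coordinates. For each $x$, the series $\langle Y_j,\psi(x)\rangle$ converges almost surely, so $c^Y(x)$ is defined. Also $\mathrm{KL}(P_V\|P_0)\le R^2/(2s)$.

Let $\hat\Phi'$ and $\Phi'$ be the averages over $Y\sim P_V$ of the same quantities for $c^Y$. By Lemma A.3(i),
$$
e^{-s}\Phi\le\Phi'\le e^{4s}\Phi,\qquad e^{-s}\hat\Phi\le\hat\Phi'\le e^{4s}\hat\Phi. \tag{9}
$$
A $[0,1]$-valued variable $X$ satisfies $\mathbb Ee^{\lambda X}\le\exp((e^\lambda-1)\mathbb EX)$ for every real $\lambda$. Hence
$$
\mathbb E_{Y\sim P_0}\exp\Big(\lambda\sum_i\varphi(c^Y(x_i))-n(e^\lambda-1)\,\mathbb E_x\varphi(c^Y(x))\Big)
$$
has expectation at most one over the sample. Apply Markov's inequality, a union bound, and the Donsker–Varadhan inequality $\mathbb E_{P_V}X\le\mathrm{KL}(P_V\|P_0)+\log\mathbb E_{P_0}e^X$. With probability at least $1-\delta/2$,
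$$
\lambda\hat\Phi'-(e^\lambda-1)\Phi'\le sQ
$$
for all $V$, all $\varphi$ and both $\lambda=\pm s$. Since $e^s-1\le se^s$ and $1-e^{-s}\ge se^{-s}$, combining this with (9) gives
$$
\hat\Phi\le e^{6s}(\Phi+Q),\qquad\Phi\le e^{6s}(\hat\Phi+Q). \tag{10}
$$

*Step 2: partitioning the memberships.* Both $\mathbb E_x\|c(x)\|^2$ and $\max_j\mathbb E_xc_j(x)$ lie in $[1/l,1]$. Partition $\mathcal C_R$ into at most $J$ cells on which each of them varies by a factor of at most $e^s$. The cells do not depend on the sample.

For any fixed class $H$, with probability at least $1-\delta'$, all $h\in H$ satisfy
$$
\mathcal E_\ell(h)\le\mathcal E_{\ell,\mathbf z}(h)+2L\hat R_n(H)+3B_\ell\sqrt{\log(2/\delta')/(2n)}
$$
[19, Theorem 3.3 and Lemma 5.7]. Apply this to $H_{p,D}(\mathcal C)$ for each cell $\mathcal C$, with $\delta'=\delta/(2J)$.

If $c$ and $\bar c$ lie in the same cell, two applications of (10) give
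$$
\|\bar C\|_F^2\le e^{13s}(\|C\|_F^2+2Q),\qquad\|\bar C\|_{\rm op}^2\le N(\bar C)\le e^{13s}(N(C)+2Q).
$$
Theorem 2(a), with parameter $s$, therefore bounds $n\hat R_n$ for the cell of $c$ by
$$
e^{6.5s}\Big[(1+s)\kappa\big(\|C\|_F+\sqrt{2Q}\big)+\frac{8R}{\sqrt s}\big(\sqrt{N(C)}+\sqrt{2Q}\big)\Big].
$$
The theorem follows because $(1+s)e^{6.5s}\le e^{5\eta/8}\le1+\eta$ and $Q\le K_\eta(R^2+\log(2l/\delta))$. ∎

### A.4 Proof of the Lower Bounds (Theorem 4)

*Step 1: the memberships.* Let $g=\lfloor l/(2ub)\rfloor$ and $k=bg$, so that $2uk\le l\le4uk$. Split $\mathbb N_n$ into $k$ *groups* $G$ of size $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$. Collect the groups into $g$ *blocks* $P$ of $b$ groups each. Take orthonormal vectors $e_0,e_P,e_G,e_i$, and set
$$
\phi_0(x_i)=(e_P+e_G+e_i)/\sqrt3\qquad\text{for }i\in G\subset P .
$$
For $\sigma\in\{\pm1\}^n$, let $c^{(\sigma)}$ be the centroid membership with parameter $\tau$ and the following centers:

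- for each block, $u$ copies of $(e_P+e_0)/\sqrt2$;
- for each group, $u$ copies of $\big(e_G-|G|^{-1/2}\sum_{i\in G}\sigma_ie_i\big)/\sqrt2$;
- $l-u(g+k)\ge0$ copies of $e_0$.

Let $\mathcal C$ consist of all $c^{(\sigma)}$. Every center is a unit vector, so $c_j(x)\propto\exp(2\tau\langle\phi_0(x),\mu_j\rangle)$.

Put $\beta=2\tau/\sqrt6$ and $\vartheta_i=\beta/\sqrt{|G|}$ for $i\in G$. The assumption on $\tau$ gives $e^\beta\ge k$. At $x_i$, the exponent is $\beta$ for the centers of its block, $\beta-\sigma_i\vartheta_i$ for the centers of its group, and $0$ for all others. The normalizing sum is therefore
$$
ue^\beta\big(1+\omega+e^{-\sigma_i\vartheta_i}\big),\qquad\omega=\frac{l-2u}{ue^\beta}\in[0,4].
$$
All memberships are at most $1/u$, and those with exponent $0$ are at most $1/(uk)$. A block has at most $2bn/k$ points, so
$$
N(C)\le\frac{2bn}{uk}+\frac n{uk}\le\frac{12bn}l .
$$
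It remains to give one choice of kernels for each term of the bound. The better choice attains at least half of their sum.

*Step 2: the cost of the memberships.* Let $\phi_m\equiv M^{-1/q}$ and $a=(ug)^{-1/2}$. For the $ug$ block centers take $w_j^{(m)}=aM^{-1/\bar p}$, and for all other centers take $w_j=0$. Then $\Omega(w)=1$, and each block center predicts the constant $a$. The hypothesis $h_\sigma$ with memberships $c^{(\sigma)}$ satisfies
$$
h_\sigma(x_i)=\frac{a\,(1+(g-1)e^{-\beta})}{1+\omega+e^{-\sigma_i\vartheta_i}} .
$$
Let $\vartheta=\beta\sqrt{k/(2n)}$. Then $\vartheta\le\vartheta_i$, and $\vartheta\le1$ by the assumption on $n$. Hence
$$
\mathbb E\,\sigma_ih_\sigma(x_i)\ge\frac a2\Big[\frac1{1+\omega+e^{-\vartheta}}-\frac1{2+\omega}\Big]\ge\frac{a(1-e^{-\vartheta})}{72}\ge\frac{a\vartheta}{144}.
$$
Since $a\vartheta=\tau\sqrt{b/(3un)}$, this gives $\hat R_n\ge K^{-1}\tau\sqrt{b/(un)}$.

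*Step 3: the cost of the local models.* Let $d=\lfloor\min\{q,\log_2(2M)\}\rfloor\ge1$ and $t=\min\{q,2d\}$. Either $t=q$ or $t\ge\log_2(2M)$. In both cases $M^{1/t-1/q}\le2$, so $\kappa\le2\sqrt{2d}$.

Since $n\ge kd$, we can color the sample with $d$ colors so that each color occurs at least $n/(2kd)$ times in each group. Up to a global sign, there are $2^{d-1}\le M$ sign functions of the color. Let each scalar feature $\phi_m$ be $M^{-1/q}$ times one of these functions, using each function at least $M'=\lfloor M/2^{d-1}\rfloor\ge M/2^d$ times. Equal weights on $M'$ copies realize any sign function of the color with block norm one and amplitude $(M'/M)^{1/q}\ge1/2$.

Now fix the single membership function $c^{(-1,\ldots,-1)}$, with matrix $C$. Each group center has membership at least $1/(6u)$ on its own group. Give each of the $uk$ group centers a model of norm $(uk)^{-1/2}$, with its sign function chosen optimally for $\sigma$. Khintchine's inequality $\mathbb E|\sum_i\sigma_iz_i|\ge\|z\|/\sqrt2$ [21] yields
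$$
\begin{aligned}
n\hat R_n&\ge\frac1{2\sqrt{uk}}\sum_{\text{group centers }j}\ \sum_{\text{color classes }S}\mathbb E\Big|\sum_{i\in S}\sigma_iC_{ij}\Big|\\
&\ge\frac{ukd}{2\sqrt{uk}}\cdot\frac1{6\sqrt2\,u}\sqrt{\frac n{2kd}}=\frac1{24}\sqrt{\frac{dn}u}.
\end{aligned}
$$
Thus $\hat R_n\ge K^{-1}\kappa/\sqrt{un}$. ∎

### A.5 Proof of Corollary 5

Squared distances in the unit ball lie in $[0,4]$. Hence $\gamma(C)\le\min\{1,e^{4\tau}/l\}$ throughout $\mathcal K_\tau$. The upper bound follows from (1) and Theorem 2(b).

For the lower bound, put $k=\min\{l,e^{\tau/2}\}$. Let $u$ be the smallest positive integer with $\lfloor l/(2u)\rfloor\le k$. Then $u\le l/2$ and $u\le\lceil l/(2k)\rceil\le l/k$. Take $b=\lfloor l/(2u)\rfloor$, so that $b\ge l/(4u)\ge k/4$. The hypotheses of Theorem 4 hold, and it gives $\mathfrak R\ge K^{-1}\Psi(k)$. ∎
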